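# Lost in the Latent Universe: Cube-Root Convergence and Stable Limits for Hamiltonian Sticky Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike-and-slab posterior can be sampled by stretching each spike into a flat "latent universe" and running Hamiltonian Monte Carlo, with a coordinate's momentum left unrefreshed while it is inside. Experiments have favored Laplace over Gaussian momentum for these samplers by modest factors. We show that the two converge at different rates. With Gaussian momentum and the usual reversal upon rejection, the Monte Carlo error after $n$ iterations is of order $n^{-1/3}$, and its limit is a $3/2$-stable law that we identify. The result allows arbitrary correlation among the coefficients, and holds although the posterior has Gaussian tails and the statistic is bounded. Among the kinetic energies $|p|^\beta/\beta$ with $1\le\beta\le2$, inclusion probabilities are estimated with variance $O(1/n)$ if and only if $\beta<3/2$. A gentler treatment of rejections does not rescue Gaussian momentum, but refreshing the speeds of stuck coordinates does.

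**Keywords:** spike and slab, Bayesian variable selection, Hamiltonian Monte Carlo, stable law, Hardy inequality.

## 1. Introduction

Regressions with many candidate predictors are often fitted under a spike-and-slab prior (Mitchell and Beauchamp, 1988), which gives each coefficient a positive probability of being exactly zero. The posterior then has the form

$$\Pi(dx)\propto e^{-U(x)}\prod_{i=1}^d\{dx_i+w_i\delta_0(dx_i)\},\tag{1}$$

where $w_i\ge0$ grows with the prior odds of exclusion. A coefficient that is always included, such as an intercept, has $w_i=0$.

The sticky samplers of Bierkens et al. (2023) explore (1) by freezing a coordinate for a random time whenever it reaches zero. They have since been extended to dependent priors (van den Bergh and Marsman, 2026). Chin and Nishimura (2025) recast freezing as travel across an interval of length $w_i$, the latent universe, which makes Hamiltonian Monte Carlo applicable. Their Hamiltonian sticky sampler does not refresh the momentum of a stuck coordinate, so that the coordinate keeps its direction. In their logistic regression experiments Laplace momentum beat Gaussian momentum in all nine settings, by factors between 1.2 and 3.3. They left the generality of this pattern open.

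In this article we ask whether the two samplers even converge at the same rate. They do not. A Gaussian momentum can be close to zero, and a coordinate that enters its universe slowly stays slow until it leaves. Meanwhile, rejections caused by the other coordinates keep turning it around. We prove that these rare sojourns dominate the Monte Carlo error, find the limit law they produce, and show how to remove them.

It is well known that reversals cause random-walk behavior when momentum persists (Horowitz, 1991; Neal, 2011). Chin and Nishimura observed this inside latent universes for an adjusted zig-zag sampler, whose speeds are constant. Livingstone, Faulkner and Roberts (2019) choose a kinetic energy by its growth at infinity, whereas here its shape at the origin decides the rate.

Known failures of the central limit theorem for samplers typically come from heavy-tailed targets or from states that reject almost every proposal (Roberts, 1999). The drift criteria of Brešar, Mijatović and Roberts (2025) certify such failures without identifying a limit law. Jara, Komorowski and Olla (2009) obtain stable limits when a well-mixing chain carries a heavy-tailed observable or holding time. In our problem the chain itself mixes slowly, and the sojourns of different coordinates overlap. The main work is to show, through a Hardy inequality, that a long excursion is nevertheless a single sojourn of a single coordinate.

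## 2. Sticking from a momentum perspective

### 2.1. Leapfrog samplers on the latent density

Assume that $U$ is differentiable and some $w_i$ is positive. Define $x=\Phi(y)$ by $x_i=\operatorname{sign}(y_i)(|y_i|-w_i/2)_+$. This map carries the latent density $\propto e^{-U(\Phi(y))}$ to $\Pi$. Coordinate $i$ is *stuck* if $|y_i|<w_i/2$ and *active* otherwise. The gradient $g(y)$ has entries $\partial_iU(\Phi(y))$ for active coordinates and $0$ for stuck ones.

The momentum has density proportional to $e^{-K(p)}$, with kinetic energy and velocity

$$K(p)=\sum_i|p_i|^\beta/\beta,\qquad v_i(p)=\operatorname{sign}(p_i)|p_i|^{\beta-1},\qquad1\le\beta\le2.$$

Laplace momentum is $\beta=1$ and Gaussian momentum is $\beta=2$. A leapfrog step of size $\epsilon$ is

$$p^*=p-\tfrac\epsilon2g(y),\qquad y'=y+\epsilon v(p^*),\qquad p'=p^*-\tfrac\epsilon2g(y').$$

One iteration of the sampler has three steps.

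1. Redraw the momenta of the active coordinates.
2. Draw $(\epsilon,L)$ from a fixed law under which the travel time $\tau=\epsilon L$ is at most $\bar\tau$, and take $L$ leapfrog steps.
3. Accept with probability $\min(1,e^{-\Delta})$, where $\Delta$ is the change in $U\circ\Phi+K$. Otherwise keep $y$ and reverse $p$.

Step 1 is the rule in Section 3.2 of Chin and Nishimura (2025). They do not spell out what a rejection does to the retained momenta. Step 3 is the standard way to preserve the target, and Section 3 treats an alternative.

The Markov state $Z_n$ consists of $y$ and the stuck coordinates' momenta. We write $\mu$ for its stationary law and $\hat f_n=n^{-1}\sum_{l<n}f(x_l)$ for the estimator of $\Pi(f)$. Variances are computed in stationarity.

### 2.2. From rejections to random walks

Call a stuck coordinate $i$ *deep* if it is farther than $\bar\tau|v_i|$ from both ends of its universe. While it is deep, the other coordinates run the sampler for $\Pi(\cdot\mid x_i=0)$, which we call the *reduced sampler*. Coordinate $i$ is displaced by $v_iX_n$, where

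$$X_n=\sum_{l<n}s_l\tau_lA_l.\tag{2}$$

Here $A_l$ indicates acceptance in the reduced sampler, and the sign $s_l$ starts at $1$ and changes at every rejection.

Let $N_i$ count the iterations of the stationary reduced sampler up to and including its first rejection, and put $q_i=\Pi(x_i=0)$. The following bound requires neither convexity nor ergodicity. Its proof is in Appendix A.

**Theorem 2.1.** *Suppose that $w_i>0$ and $\mathbb EN_i<\infty$. Let $v$ be the velocity of a freshly drawn momentum coordinate. In stationarity, for every $n\ge1$,*

$$P(x_{i,0}=\dots=x_{i,n}=0)\ge q_i\,\mathbb E\left(1-\frac{13\bar\tau|v|\sqrt{n\,\mathbb EN_i}}{w_i}\right)_+.$$

*For $f=1\{x_i=0\}$, the variance of $\hat f_n$ is at least $(1-q_i)^2$ times the right-hand side.*

Leaving the middle of a universe at speed $|v|$ thus takes at least order $v^{-2}$ iterations. For $\beta>1$ we have

$$P(|v|\le\delta)\sim2\phi_0\delta^\gamma\quad(\delta\to0),\qquad\gamma=\frac1{\beta-1},$$

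where $\phi_0$ is the density of a momentum coordinate at zero. The variance is therefore at least of order $n^{-\gamma/2}$, which is $n^{-1/2}$ for Gaussian momentum.

### 2.3. Separating Gaussian and Laplace momenta

The sharp results use the following condition, in which $c_0$ is a small absolute constant.

**Condition A.**

1. $U$ is $C^2$, and $mI\preceq\nabla^2U\preceq MI$ for some $0<m\le M$.
2. $d\ge4$.
3. The measure $P(L=1,\epsilon\in\cdot)$ dominates a positive multiple of Lebesgue measure on a nondegenerate compact interval $\mathcal I\subset(0,c_0/\sqrt{Md}\,]$.

The first part covers logistic regression, and linear regression with known noise variance, for any design when the slabs and the intercept prior are Gaussian. The third asks only that a single short, jittered step be taken occasionally.

**Theorem 2.2.** *Under Condition A, every bounded $f$ satisfies*

$$\operatorname{Var}(\hat f_n)=\begin{cases}O(n^{-1}),&1\le\beta<3/2,\\O(n^{-1}\log n),&\beta=3/2,\\O(n^{-\gamma/2}),&3/2<\beta\le2.\end{cases}$$

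*For $f=1\{x_i=0\}$ with $w_i>0$, the last order is attained, and the variance is $O(n^{-1})$ if and only if $\beta<3/2$.*

The proof is in Appendix B. Above the threshold, the variance is driven by runs that spend a sizable fraction of their length in one sojourn. Our main result describes a typical run.

**Theorem 2.3.** *Assume Condition A, let $3/2<\beta\le2$, and put $\alpha=1+\gamma/2$. For each $i$ with $w_i>0$, the process (2) satisfies Donsker's theorem with a variance $D_i\in(0,\infty)$. For every bounded $f$ and every initial law with a density with respect to $\mu$,*

$$n^{1-1/\alpha}\{\hat f_n-\Pi(f)\}\ \Longrightarrow\sum_{i:\,w_i>0}a_i\xi_i,\qquad a_i=\Pi(f\mid x_i=0)-\Pi(f).$$

*The $\xi_i$ are independent centered $\alpha$-stable variables with*

$$\mathbb Ee^{-s\xi_i}=\exp\{\Gamma(2-\alpha)c_is^\alpha\}\quad(s\ge0),\qquad c_i=\frac{2\phi_0q_i}{\gamma+1}\left(\frac{w_i}{\sqrt{D_i}}\right)^{\gamma}\mathbb E\mathcal R^{-\gamma},$$

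*where $\mathcal R$ is the range of standard Brownian motion on $[0,1]$. For Gaussian momentum the normalization is $n^{1/3}$, the index is $\alpha=3/2$, and*

$$c_i=\frac{7\zeta(3)}{\pi^3}\,\frac{q_iw_i}{\sqrt{D_i}}.$$

Every bounded statistic whose mean changes when some variable is excluded therefore converges slowly. The error is also skewed. For independent coordinates and Gaussian momentum, $P(\xi_i<0)=2/3$ means that two thirds of long runs overestimate a given inclusion probability.

The proof cuts the chain into independent cycles and shows that a long cycle is essentially one sojourn. A Hardy inequality bounds the time that a slow coordinate spends near an end of its universe during a long cycle, weighted by the inverse squared distance. For a Brownian path that reaches the end, this weighted time is infinite. A long sojourn therefore cannot finish in the middle of a long cycle. Appendix C gives the details.

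## 3. Restoring the square-root rate

The slow rate combines two effects, reversals and frozen speeds, and each can be removed separately.

- **Selective reversal.** On rejection, leave the momenta of deep coordinates unchanged and reverse the rest.
- **Speed refreshment.** In step 1, also redraw $|p_i|$ for each stuck coordinate, keeping its sign.

Selective reversal deletes the signs from (2), so that a crossing takes time proportional to $w_i$. Other ways of avoiding reversals appear in Sohl-Dickstein (2012). Refreshing a frozen coordinate's velocity without changing its sign is an idea from the sticky bouncy particle and Boomerang samplers of Bierkens et al. (2023).

**Theorem 3.1.** *Both modifications preserve $\Pi$. Under Condition A:*

1. *With Gaussian momentum and selective reversal alone, $n\operatorname{Var}(\hat f_n)$ is unbounded for $f=1\{x_i=0\}$ whenever $w_i>0$.*
2. *With $1<\beta\le2$ and speed refreshment, with or without selective reversal, $\operatorname{Var}(\hat f_n)=O(n^{-1})$ for every bounded $f$.*

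The proof is in Appendix D. Neither modification requires additional gradient evaluations.

## 4. Discussion

In the setting of Theorem 2.2, no finite ratio describes the long-run advantage of Laplace over Gaussian momentum. Measured by variance, the effective sample size for an inclusion probability grows at least linearly under the first and like $\sqrt n$ under the second. Users of Gaussian momentum should therefore refresh the speeds of stuck coordinates.

Our results are asymptotic and concern the samplers defined above. We do not claim that they account for the particular finite-run ratios of Chin and Nishimura (2025), whose Laplace sampler also uses a different integrator. We have not identified the limit laws in the two borderline cases, $\beta=3/2$ and Gaussian momentum with selective reversal.

## Appendix A: Proof of Theorem 2.1

Unless stated otherwise, chains are stationary and indexed by $\mathbb Z$. The transition from $Z_n$ to $Z_{n+1}$ has acceptance indicator $A_n$ and travel time $\tau_n$. Positive constants $c,C$ may depend on the posterior, the sampler and $f$. We write $\mu(u;B)=\int_Bu\,d\mu$, and $\bar z$ for $z$ with its momenta reversed.

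The leapfrog map preserves volume and is reversible, so

$$(Z_0,Z_1,A_0,\tau_0)\overset d=(\bar Z_1,\bar Z_0,A_0,\tau_0).\tag{3}$$

By the Markov property, the law of the whole path is invariant under reversing both time and momenta.

*Proof.* Given that $i$ is stuck at time $0$, its position $y_i$ is uniform on its universe, $p_i$ has the momentum law, and the remaining state $Z_0'$ is stationary for the reduced sampler. These three are independent.

Let $\varsigma_i$ be the first $n\ge0$ at which $i$ is not deep. A deep coordinate stays inside its universe throughout a trajectory, feels no force, and contributes nothing to $\Delta$. We can therefore couple the sampler to a reduced chain $(Z_n')$, independent of $(y_i,p_i)$, so that for $n\le\varsigma_i$ the other coordinates follow $Z_n'$ and $y_{i,n}=y_i+v_iX_n$. If $R_n$ is the range of $X_0,\dots,X_n$, then

$$P(\varsigma_i>n\mid i\text{ stuck},\,v_i,\,X)=\{1-|v_i|(R_n+2\bar\tau)/w_i\}_+.\tag{4}$$

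This is convex in $R_n$, so Jensen's inequality and Lemma A.1 below give the probability bound. On $\{\varsigma_i>n\}$ the estimation error equals $1-q_i$, which gives the variance bound. ∎

**Lemma A.1.** *If $\mathbb EN_i<\infty$, then $\mathbb ER_n\le11\bar\tau\sqrt{n\,\mathbb EN_i}$.*

*Proof.* We apply a forward–backward decomposition in the manner of Lyons and Zheng (1988) to the reduced chain. A *run* is the possibly empty stretch between successive rejections, and its length is its total travel time. Let $\psi(z)$ be the expected travel time accepted before the first rejection, starting from $z$.

Suppose that a rejection at a fixed time produces the state $W$. Given the past, the following run has mean length $\psi(W)$. The state just before the rejection is $\bar W$. By (3), the preceding run therefore also has mean length $\psi(W)$ given the future.

Let $W_1,\dots,W_J$ be the states produced by rejections among iterations $0,\dots,n-1$. Let $\ell_{j-1}$ and $\ell_j$ be the lengths of the runs before and after the $j$th of these rejections. For $1\le a<b\le J$, telescoping gives

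$$\begin{aligned}2\sum_{j=a}^{b-1}(-1)^j\ell_j={}&\sum_{j=a}^{b-1}(-1)^j\{\ell_j-\psi(W_j)\}+\sum_{j=a}^{b-1}(-1)^j\{\ell_j-\psi(W_{j+1})\}\\&+(-1)^a\psi(W_a)-(-1)^b\psi(W_b).\end{aligned}\tag{5}$$

The first sum on the right is an increment of a martingale that visits the $J$ rejections from first to last. Up to a global sign, the second is an increment of a martingale that visits them from last to first.

Put $\Lambda=\mathbb E(\ell^2;A_{-1}=0)$, where $\ell$ is the length of the run starting at time $0$. By stationarity and (3), both martingales have variance at most $n\Lambda$. The sums $\sum_{j=1}^J\ell_j^2$ and $\sum_{j=1}^J\psi(W_j)^2$ also have means at most $n\Lambda$. By Doob's inequality, the expected maximum of $|\sum_{j=a}^{b-1}(-1)^j\ell_j|$ is at most $5\sqrt{n\Lambda}$.

An increment of $X$ consists of such a sum and at most two incomplete runs. The incomplete runs total at most $\bar\tau(N_i\wedge n)+2\max_{1\le j\le J}\ell_j$. Hence

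$$\mathbb ER_n\le\bar\tau\sqrt{n\,\mathbb EN_i}+7\sqrt{n\Lambda}.$$

Finally, stationarity gives $P(A_{-1}=0,\,A_0=\dots=A_{l-1}=1)=P(N_i=l+1)$. Therefore

$$\Lambda\le\bar\tau^2\sum_{l\ge1}(2l-1)P(N_i=l+1)\le2\bar\tau^2\,\mathbb EN_i,$$

and the claim follows from $1+7\sqrt2<11$. ∎

## Appendix B: Proof of Theorem 2.2

Normalize $\min U=0$. For a state $z$ with stuck set $S$, let $H(z)=U(\Phi(y))+K(p_S)$ and $v_*(z)=\min_{j\in S}|v_j|$. Let $\vartheta(z)-1$ be the time needed for all stuck coordinates to exit at their current velocities. If $S$ is empty, then $v_*=\infty$ and $\vartheta=1$. Define

$$\omega(z)=\frac{e^{-H(z)/4}}{\min\{\vartheta(z),\vartheta(\bar z)\}^2},\qquad\mathcal E(u)=\tfrac12\mathbb E\{u(Z_1)-u(Z_0)\}^2=\langle u,u-Pu\rangle,$$

where $P$ denotes the transition operator and inner products are in $L^2(\mu)$.

Fix $k>5+2\bar\tau$ exceeding the sup norm of the minimizer of $U$ on every coordinate subspace. Let $B$ be the set of states with $k\le|x_j|\le2k$ for all $j$, and let $\nu$ be uniform on $x\in[3k,4k]^d$. Lemma B.1 below proves the Hardy inequalities

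$$\mu(\omega u^2)\le C\{\mathcal E(u)+\mu(u^2;B)\},\qquad\mu\big(\omega\{u-\nu(u)\}^2\big)\le C\mathcal E(u).\tag{6}$$

We record two properties of the weight. First, $\vartheta\le1+C/v_*$, the measure $e^{H/4}\mu$ is finite, and $\mu(e^{H/4};v_*\le\delta)\le C\delta^\gamma$ when $\beta>1$. Integrating this tail bound gives, as $\lambda\downarrow0$,

$$V(\lambda):=\mu\Big(\frac1{\omega+\lambda}\Big)=\begin{cases}O(1),&\beta<3/2,\\O(\log\lambda^{-1}),&\beta=3/2,\\O(\lambda^{\gamma/2-1}),&\beta>3/2.\end{cases}\tag{7}$$

In the last case it also gives $\mu(1/\omega;v_*>\delta)\le C\delta^{\gamma-2}$ for $\delta\le1$.

Second, suppose that $i$ is stuck with $|v_i|\le1$, at distance $\rho$ from the nearer end of its universe. If $z'$ is the remaining state, then

$$\omega(z)\ge\frac{\chi(z')}{(1+\rho/|v_i|)^2},\qquad\chi(z'):=\frac{e^{-1-H(z')/4}}{\max\{\vartheta(z'),\vartheta(\bar z')\}^2}\in(0,1].\tag{8}$$

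*Proof (upper bounds).* Center $f$, and let $u_\lambda=(1+\lambda-P)^{-1}f$. Apply Cauchy–Schwarz with weight $\omega+\lambda$, followed by (6) and $\nu\le C\mu$:

$$\lambda\|u_\lambda\|^2+\mathcal E(u_\lambda)=\langle f,u_\lambda-\nu(u_\lambda)\rangle\le CV(\lambda)^{1/2}\{\lambda\|u_\lambda\|^2+\mathcal E(u_\lambda)\}^{1/2}.$$

The left side is thus at most $CV(\lambda)$. With $u=u_{1/n}$,

$$\sum_{l<n}f(Z_l)=\frac1n\sum_{l<n}u(Z_l)+u(Z_0)-u(Z_n)+\sum_{l<n}\{u(Z_{l+1})-Pu(Z_l)\}.$$

The final sum is a martingale with variance at most $2n\mathcal E(u)$. Hence $\operatorname{Var}(\hat f_n)\le CV(1/n)/n$, and (7) gives the three bounds. ∎

*Proof (lower bounds).* For $\beta>3/2$, combine Theorem 2.1 with Lemma B.3 below.

For $\beta=3/2$, take $f=1\{x_i=0\}-q_i$ and suppose that $\operatorname{Var}(\hat f_n)=O(1/n)$. With $r=1/(1+\lambda)$, the identity

$$\frac2r\langle f,u_\lambda\rangle-\|f\|^2=(1-r)^2\sum_{n\ge1}r^{n-1}\operatorname{Var}(n\hat f_n)$$

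shows that $\lambda\|u_\lambda\|^2+\mathcal E(u_\lambda)$ stays bounded. By (6), a subsequence of $u_\lambda-\nu(u_\lambda)$ converges weakly in $L^2(\omega\mu)$ to some $G$, and its increments converge weakly in $L^2$. Since $\omega>0$, the limit of the increments is $G(Z_1)-G(Z_0)$. Since $\lambda u_\lambda\to0$ in $L^2$, the variables

$$\eta_l=G(Z_{l+1})-G(Z_l)+f(Z_l)$$

are stationary square-integrable martingale differences.

Put $F_\delta=\{i\text{ stuck},\ \delta<|v_i|\le2\delta\}$. By dominated convergence,

$$e(\delta):=\mu(\omega G^2;F_\delta)+\mathbb E(\eta_0^2;Z_0\in F_\delta)\to0\qquad(\delta\to0).\tag{9}$$

If $Z_0\in F_\delta$ and $n\le\varsigma_i$, then

$$(1-q_i)n=G(Z_0)-G(Z_n)+\sum_{l<n}\eta_l1\{Z_l\in F_\delta\}.\tag{10}$$

Take $n=\lfloor a\delta^{-2}\rfloor$. By (4) and Lemmas A.1 and B.3, a small fixed $a$ gives $P(\varsigma_i>n\mid Z_0\in F_\delta)\ge3/4$ for small $\delta$. By (8), $\omega\ge c\delta^2$ on all but a quarter of the mass of $F_\delta$.

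Thus, with probability at least $\mu(F_\delta)/4\ge c\delta^2$, equation (10) holds and $\omega\ge c\delta^2$ at both times $0$ and $n$. Squaring (10) on this event gives

$$cn^2\delta^2\le C(\delta^{-2}+n)\,e(\delta).$$

Hence $e(\delta)\ge c$, contradicting (9). ∎

**Lemma B.1.** *Under parts 1 and 3 of Condition A, (6) holds for all $u\in L^2(\mu)$. Moreover, $P^r(z,\cdot)\ge\kappa\nu$ for all $z\in B$, for some $\kappa>0$ and integer $r$, with $r=1$ if $\beta>1$.*

*Proof (the case $\beta>1$).* We use canonical paths, as in Diaconis and Stroock (1991). Fix $\epsilon\in\mathcal I$; all constants are uniform in it. Let $Q_\epsilon$ be the stationary measure of the accepted transitions $(Z_0,Z_1)$ when one step of size $\epsilon$ is used.

*Construction.* Fix an integer $h\ge1$, and give $Y_0$ the restriction of $\mu$ to $\{h-1\le H<h\}$. Let $x_n$ be the image under $\Phi$ of the position of $Y_n$. We steer $Y_n$ to $B$ with a guide point that starts at $b_0=x_0$. Step $n\to n+1$ is as follows.

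- Each stuck coordinate moves by $\epsilon v_j$.
- The guide moves distance $1$ toward the origin, stopping there. For each coordinate that has just exited, its entry is then set to $x_{n+1,j}$.
- Each previously active coordinate is placed at $b_{n+1,j}+\operatorname{sign}(x_{n,j})\big(k+4\cdot1\{n\text{ odd}\}+\xi_{nj}\big)$, with independent $\xi_{nj}\sim\operatorname{Unif}(0,1)$.

Active coordinates keep their signs, and each moves a distance between $1$ and $k+6$.

*Energy along the path.* We have $|\nabla U|^2\le2MU$, so $\sqrt U$ is $\sqrt{M/2}$-Lipschitz. Also $|v_S|^2\le d+2h$. All exits together therefore raise $\sqrt{U(b_n)}$ by at most

$$\sqrt{M/2}\,\epsilon\sum_{j\in S}|v_j|\le c_0\sqrt h+C.$$

By convexity, shrinking the guide cannot take $U$ above the larger of its current value and $U(0)$. Since $|x_n-b_n|\le C$, we get $\sqrt{U(x_n)}\le\sqrt{U(x_0)}+c_0\sqrt h+C$.

Each half kick $\iota=\epsilon g/2$ consequently satisfies $|\iota|^2\le O(c_0^2)h+C$, with an absolute implied constant. The half-step momentum $p^*$ has bounded active entries and unchanged stuck entries, and

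$$K(p^*\pm\iota)\le K(p^*)+|\iota|\,|v(p^*)|+|\iota|^2+d.$$

The total energy at both ends of every steered step is thus at most $h+O(c_0)h+C$. Choose $c_0$ so that this is at most $9h/8+C$.

*Density comparison.* Parametrize a transition by its starting state and the new positions of its active coordinates. The Jacobian from these positions to the refreshed momenta is bounded below, because the displacements are at least $1$. On steered steps, $Q_\epsilon$ therefore has Lebesgue density at least $ce^{-9h/8}$.

In the same parametrization, $(Y_n,Y_{n+1})$ has density at most $Ch^{2d}e^{-h}$. To see this, fix the stuck sets at times $0$ and $n-1$. The initial density is at most $Ce^{-h}$. Coordinates still stuck at time $n-1$ have undergone a volume-preserving shear, and all other positions are fresh draws with conditional density at most $1$. At most $2d$ initial variables remain to be integrated out, each bounded by $Ch$. Thus, for every $n$,

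$$\operatorname{Law}(Y_n,Y_{n+1})\le Ch^{2d}e^{h/8}Q_\epsilon.\tag{11}$$

*Summation.* Write $\vartheta_n=\vartheta(Y_n)=\max(\vartheta_0-n\epsilon,1)$. Since $|b_n|\le Ch$, the path reaches $B$ at a time $n_*\le\vartheta_0/\epsilon+Ch$. It follows that $\sum_{n<n_*}\vartheta_n^{-1/2}\le Ch\vartheta_0^{1/2}$, and that $\vartheta_n+n\le Ch\vartheta_0$ for $n\le n_*$. Telescoping and Cauchy–Schwarz give

$$\frac{u(Y_0)^2}{\vartheta_0^2}\le Ch^3\sum_{n\le n_*}\left[\frac{(u^21_B)(Y_n)}{(1+n)^2}+\frac{\vartheta_n^{1/2}}{(\vartheta_n+n)^{3/2}}\{u(Y_{n+1})-u(Y_n)\}^2\right].$$

Integrate using (11) and the bound $\sum_{n\ge0}\vartheta^{1/2}(\vartheta+n)^{-3/2}\le3$. Multiplying by $e^{-h/4}$ and summing over $h$ yields

$$\mu(u^2\vartheta^{-2}e^{-H/4})\le C\Big[\int\{u(z')-u(z)\}^2\,Q_\epsilon(dz,dz')+\mu(u^2;B)\Big].\tag{12}$$

By (3), the right side is unchanged when $u(z)$ is replaced by $u(\bar z)$. Adding the two versions and integrating over $\epsilon\in\mathcal I$ proves the first inequality in (6).

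A single step connects $B$ to the support of $\nu$ with proposal density and acceptance probability bounded below. This is the minorization. It implies

$$\kappa\,\mu\big(\{u-\nu(u)\}^2;B\big)\le\mathbb E\{u(Z_r)-u(Z_0)\}^2\le2r^2\mathcal E(u),$$

which proves the second inequality. ∎

*Proof (the case $\beta=1$).* Every coordinate now moves by $\pm\epsilon$. Any choice of active signs is realized by a unit volume of momenta whose active half-step entries lie in $(-1,1)$. Let the guide move $\epsilon/2$ per step, and let each active coordinate step toward $b_{n+1,j}+\frac32k\operatorname{sign}(x_{n,j})$.

The path stays within bounded distance of the guide, so the energy bound holds. All exits occur within a bounded number of steps, and $|b_0|\le C\sqrt h$ by strong convexity, so $n_*\le C\sqrt h$. There are at most $e^{C\sqrt h}$ sequences of signs and exit times, and each translates the position. Hence (11) holds for $n\le C\sqrt h$ with an extra factor $e^{C\sqrt h}$, which does not affect the summation.

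For the minorization, first move all coordinates to the right for a fixed number of steps, reaching a compact box in $[3k,\infty)^d$ that contains the support of $\nu$. Next choose $d$ linearly independent sign vectors, and step forward and back along each. The random step sizes give the net displacement a density bounded below near zero. A fixed number of repetitions connects any two points of the box, without leaving the positive orthant, with density bounded below. ∎

For the next lemma, suppose that each transition is randomly *marked* by a rule depending only on that transition. Let $P_0$ be the kernel of unmarked transitions, and put

$$\sigma_\lambda=\lambda\sum_{n\ge0}(1-\lambda)^nP_0^n1\in[0,1].$$

Since $P_0^n1$ decreases in $n$, we have $P_0^t1\le2\sigma_{1/t}$.

**Lemma B.2.** *For $\sigma=\sigma_\lambda$,*

$$\mathcal E(\sigma)+\mathbb E\{\sigma(Z_0)^2+\sigma(Z_1)^2;\text{marked}\}\le3\lambda\mu(\sigma).$$

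*Proof.* From $\sigma-(1-\lambda)P_0\sigma=\lambda$ we get $\langle\sigma,\sigma-P_0\sigma\rangle\le\lambda\mu(\sigma)$. This inner product equals

$$\tfrac12\mathbb E[\{\sigma(Z_1)-\sigma(Z_0)\}^2;\text{unmarked}]+\tfrac12\mathbb E\{\sigma(Z_0)^2+\sigma(Z_1)^2;\text{marked}\}.$$

It dominates its second term and, since $\sigma\ge0$, it also dominates $\mathcal E(\sigma)$. ∎

**Lemma B.3.** *Under Condition A with $\beta>1$, $\mathbb EN_i<\infty$.*

*Proof.* We work with the reduced sampler, which has at least three coordinates. Let $B_\epsilon$ consist of the states in which some coordinate is active, all active coordinates satisfy $k\le|x_j|\le2k$, and no stuck coordinate exits during a step of size $\epsilon$.

We first show that such a step is rejected with probability at least $c$. The active gradient $g$ is nonzero by the choice of $k$. Consider the proposal $x'=x+se$, where $e=v(\epsilon g/2)$ and $s$ is small. Its active half-step momentum is $p^*=(s/\epsilon)^\gamma\epsilon g/2$. With $g'$ the active gradient at $x'$,

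$$\begin{aligned}\Delta&=U(x')-U(x)+K(\epsilon g'/2-p^*)-K(\epsilon g/2+p^*)\\&=s\,g\cdot e-2p^*\cdot e+\tfrac12\epsilon s\,e^\top\nabla^2U(x)e+o(s).\end{aligned}$$

For $\beta=2$ the first two terms cancel. For $\beta<2$ the first is positive and the second is $o(s)$. Either way, $\Delta>0$ for small $s$. Continuity, and compactness of the range of active positions and step sizes, give the uniform bound.

Set $\vartheta^-=1$ if some coordinate is active, and otherwise let $\vartheta^--1$ be the time to the first exit. The steered path of Lemma B.1 reaches $B_\epsilon$ within $\vartheta^-/\epsilon+Ch$ steps. Indeed, there are at most $d$ exits, and any $Ch$ steps without one bring the guide to zero. The proof of (12) thus applies with $(\vartheta^-,B_\epsilon)$ in place of $(\vartheta,B)$.

Integrate the resulting inequality over $\epsilon\in\mathcal I$, mark the rejections, and apply Lemma B.2. This gives

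$$\mu\{\sigma_\lambda^2(\vartheta^-)^{-2}e^{-H/4}\}\le C\lambda\mu(\sigma_\lambda).$$

For $t\ge2$, the event $\vartheta^->t$ requires at least three speeds below $C/t$. Hence $\mu\{(\vartheta^-)^2e^{H/4}\}<\infty$, and Cauchy–Schwarz yields $\mu(\sigma_\lambda)\le C\lambda$. Letting $\lambda\downarrow0$ gives $\sum_nP(N_i>n)\le C$. ∎

## Appendix C: Proof of Theorem 2.3

We use the splitting of Nummelin (1978). From a state in $B$, with probability $\kappa$, the next state is drawn from $\nu$ and the transition is marked. Let $\sigma_\lambda$ be as in Lemma B.2, and let $\sigma_\lambda^*$ be its analogue for the time-reversed chain.

For either function $\sigma$, Lemma B.2 and (6) give $\mu(\omega\sigma^2)\le C\lambda\mu(\sigma)$. Since $\sigma\le1$,

$$\mu(\sigma)^2\le V(\lambda)\,\mu\{(\omega+\lambda)\sigma^2\}\le C\lambda V(\lambda)\mu(\sigma).$$

By (7),

$$\mu(\sigma)\le C\lambda^{\gamma/2},\qquad\mu(\omega\sigma^2)\le C\lambda^{1+\gamma/2}.\tag{13}$$

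In particular, marks occur almost surely. The chain is therefore ergodic and splits into i.i.d. cycles of finite mean length. The same holds for each reduced sampler. The assertion about (2) is Lemma C.1 below.

*Proof.* Let $\mathcal G(a,b)$ be the event that times $a$ and $b$ lie in the same cycle. Sums over $i$ run over coordinates with $w_i>0$.

*Step 1: one long sojourn.* For $\theta>0$, define

$$O_i=\{i\text{ stuck at time }0,\ |v_i|\le\theta/\sqrt t\},\qquad E_i=O_i\cap\{\varsigma_i>t\}.$$

By (4) and Lemma C.1,

$$t^{\gamma/2}P(E_i)\to2\phi_0q_i\int_0^\theta\mathbb E\big(1-s\sqrt{D_i}\,\mathcal R/w_i\big)_+\gamma s^{\gamma-1}\,ds.\tag{14}$$

As $\theta\to\infty$ this increases to $c_i$, which is finite because $\mathcal R$ has all negative moments. Also $E_i\subset\mathcal G(0,t)$, and $P(E_i\cap E_j)=O(t^{-\gamma})$ for $i\ne j$.

*Step 2: every long cycle is of this kind.* By Cauchy–Schwarz, (13) and the bound following (7), for $t\ge\theta^2$,

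$$P\{\mathcal G(0,t),\ v_*(Z_0)>\theta/\sqrt t\}\le2\mu(\sigma_{1/t};v_*>\theta/\sqrt t)\le C\theta^{\gamma/2-1}t^{-\gamma/2}.\tag{15}$$

Since $\gamma<2$, a long cycle must contain a slow coordinate. We next show that this coordinate does not leave.

Fix $\delta>0$. Put $\mathcal G=\mathcal G(-\lceil\delta t\rceil,t+\lceil\delta t\rceil)$ and $\Omega_t=\sum_{n=0}^t\omega(Z_n)$. Past and future are independent given $Z_n$, so (13) with $\lambda=1/\lceil\delta t\rceil$ gives

$$\mathbb E(\Omega_t;\mathcal G)\le4(t+1)\,\mu(\omega\sigma_\lambda\sigma_\lambda^*)\le C_\delta t^{-\gamma/2}.\tag{16}$$

Now condition on $O_i$, which does not change the law of the coupled reduced chain. Then $\sqrt t\,v_i$ converges in law to a variable $\Xi\ne0$. The path $s\mapsto y_i+v_iX_{\lfloor st\rfloor}$ converges to a Brownian motion with variance $\Xi^2D_i$, started uniformly in the universe. By the ergodic theorem, $t^{-1}\sum_{n<st}\chi(Z_n')\to s\bar\chi$ locally uniformly, where $\bar\chi>0$.

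Realize these limits almost surely by Skorokhod's representation. Let $\varsigma$ be the exit time of the Brownian path, and $\rho(s)$ its distance to the nearer end. Then $\varsigma_i/t\to\varsigma$, and (8) gives

$$\liminf_t\Omega_t\ge\bar\chi\,\Xi^2\int_0^{\varsigma\wedge1}\rho(s)^{-2}\,ds.$$

This integral is infinite on $\{\varsigma\le1\}$. Indeed, for Brownian motion approaching a point, the integrals of the inverse squared distance between successive halvings of that distance are positive and, by scaling, i.i.d.

Consequently $P(\varsigma_i\le t,\,\Omega_t\le b\mid O_i)\to0$ for every $b$. Since $P(O_i)=O(t^{-\gamma/2})$, Markov's inequality and (16) give

$$\limsup_t\,t^{\gamma/2}P(\mathcal G\cap O_i\cap\{\varsigma_i\le t\})\le C_\delta/b.$$

Combine this with (14) and (15), and let $b\to\infty$, $\theta\to\infty$ and $\delta\to0$ in turn. By stationarity and the lower bound from Step 1,

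$$P\{\mathcal G(0,t)\}\sim t^{1-\alpha}\sum_ic_i.\tag{17}$$

In particular, the events $E_i$ exhaust $\mathcal G(0,t)$, up to a conditional probability that vanishes as $t\to\infty$ and then $\theta\to\infty$.

*Step 3: the average over a long cycle.* On $E_i$, the sampler follows the reduced chain through time $t$. Apply the ergodic theorem to that chain. Conditionally on $\mathcal G(0,t)$, it follows that

$$\Big(t^{-1}\sum_{n<st}\{f(x_n)-\Pi(f)\}\Big)_{0\le s\le1}\Longrightarrow(s\,a_I)_{0\le s\le1},\qquad P(I=i)=\frac{c_i}{\sum_jc_j}.\tag{18}$$

Let $T$ be the length of the cycle containing time $0$, and $\Sigma$ the sum of $f-\Pi(f)$ over it. Given $\mathcal G(0,t)$, equation (17) shows that this cycle lies in $[-bt,bt]$ except with probability $O(b^{1-\alpha})$.

Divide that interval into blocks of length $\lfloor\delta t\rfloor$. By (17) and (18), the probability that two adjacent blocks share a cycle and have averages differing by more than any fixed amount is $o(t^{1-\alpha})$. There are boundedly many blocks, and incomplete blocks change an average by $O(\delta)$. Letting $\delta\to0$ and $b\to\infty$ shows that $\Sigma/T\Rightarrow a_I$ conditionally on $\mathcal G(0,t)$.

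*Step 4: the stable limit.* Write $P^\circ$ and $\mathbb E^\circ$ for a cycle started from $\nu$, and put $\bar T=\mathbb E^\circ T$. For positive bounded continuous $\varphi$, renewal theory and Step 3 give

$$\frac1{\bar T}\sum_{s\ge t}\mathbb E^\circ\{\varphi(\Sigma/T);T>s\}=\mathbb E\{\varphi(\Sigma/T);\mathcal G(0,t)\}\sim t^{1-\alpha}\sum_ic_i\varphi(a_i).$$

The summands decrease in $s$. The monotone density theorem (Bingham, Goldie and Teugels, 1987, Section 1.7) therefore gives

$$\bar T^{-1}\mathbb E^\circ\{\varphi(\Sigma/T);T>t\}\sim(\alpha-1)t^{-\alpha}\sum_ic_i\varphi(a_i).$$

Thus, given $T>t$, the pair $(T/t,\Sigma/T)$ converges to a Pareto variable of index $\alpha$ and an independent copy of $a_I$. Since $\Sigma/T$ is bounded,

$$\bar T^{-1}s^\alpha P^\circ(\pm\Sigma>s)\to(\alpha-1)\sum_ic_i(\pm a_i)_+^\alpha.$$

Also $\mathbb E^\circ\Sigma=0$. By the stable limit theorem for i.i.d. variables, the sum of $\lfloor n/\bar T\rfloor$ cycles divided by $n^{1/\alpha}$ converges to $\sum_ia_i\xi_i$. Here the $\xi_i$ are independent and centered, with Lévy densities $\alpha(\alpha-1)c_is^{-\alpha-1}$ on $s>0$. These densities give the stated Laplace transforms.

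The functional form of that theorem (Skorokhod, 1957) allows us to replace $\lfloor n/\bar T\rfloor$ by the number of completed cycles. The initial and final incomplete cycles have tight lengths under any initial law with a density with respect to $\mu$. This proves the limit theorem.

Finally, $\mathbb E(1-s\mathcal R)_+$ is the probability that Brownian motion started uniformly in $(0,1)$ stays there for time $s^2$. Its sine expansion gives

$$\tfrac12\mathbb E\mathcal R^{-1}=\int_0^\infty\sum_{l\text{ odd}}\frac8{\pi^2l^2}e^{-\pi^2l^2s^2/2}\,ds=\frac{7\zeta(3)}{\pi^3}\sqrt{\frac\pi2}.$$

With $\gamma=1$ and $\phi_0=(2\pi)^{-1/2}$, this yields the Gaussian constant. ∎

**Lemma C.1.** *Under the assumptions of Theorem 2.3, $(X_{\lfloor st\rfloor}/\sqrt t)_{s\ge0}$ converges to a Brownian motion with variance $D_i\in(0,\infty)$.*

*Proof.* We use Theorem 1.3 of Kipnis and Varadhan (1986). It concerns a centered $L^2$ function of a stationary, ergodic, reversible chain. If the sums of $J$ terms have variance $O(J)$, then they differ from a martingale with stationary $L^2$ increments by an error whose maximum is $o(\sqrt J)$ in probability.

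Condition the reduced chain on a rejection at iteration $-1$. The sequence $(W_j,\ell_j)$ from Lemma A.1 is then stationary, and $\mathbb E\ell_j^2<\infty$ by Lemma B.3. By (3), $(W_j,W_{j+1},\ell_j)\overset d=(W_{j+1},W_j,\ell_j)$.

Attach an alternating sign $s_j$ with a uniform initial value. The chain $(W_j,s_j)$ is reversible. It is also ergodic, because the reduced chain is ergodic and a rejection from $B$, which has positive probability, changes only the sign.

By (5), $\sum_{j<J}s_j\ell_j$ has variance $O(J)$. Subtracting the martingale $\sum_{j<J}s_j\{\ell_j-\psi(W_j)\}$ shows that $\sum_{j<J}s_j\psi(W_j)$ does too. Apply the quoted theorem to the latter sum and add back the martingale. The invariance principle for stationary ergodic martingale differences now applies to $\sum_{j<J}s_j\ell_j$.

Rejections have a positive limiting frequency, and $\max_{j\le J}\ell_j=o(\sqrt J)$. A time change therefore gives the invariance principle for $X$. It holds for the unconditioned chain as well, since after the first regeneration the two paths have the same law up to sign.

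It remains to show that $D_i>0$. Given all states and acceptance indicators, the travel times are independent and bounded. The conditional variance of $X_n$ is asymptotic to

$$n\,\mathbb E\operatorname{Var}(\tau_0A_0\mid Z_0',Z_1',A_0).$$

This expectation is positive, since a move from $B$ to the support of $\nu$ can be made with every $\epsilon\in\mathcal I$. The conditional central limit theorem then rules out $X_n/\sqrt n\to0$. ∎

## Appendix D: Proof of Theorem 3.1

*Proof (invariance).* Speed refreshment is a Gibbs update. For selective reversal, fix $(\epsilon,L)$. Let $a(y,p)$ be the acceptance probability and $\varrho(y,p)$ the joint target density. Accepted moves bring density $\varrho(y,p)\,a(y,-p)$ to $(y,p)$.

A rejection applies an involution $F$ that preserves volume and $\varrho$, so rejections bring density $\varrho(y,p)\{1-a(F(y,p))\}$. The states $F(y,p)$ and $(y,-p)$ differ only in the signs of deep momenta, which do not affect $a$. The two contributions therefore sum to $\varrho(y,p)$. ∎

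*Proof (part 1).* Lemma B.1 uses only accepted transitions, so it remains valid. If the variance were $O(1/n)$, then (9) and (10) would hold as before. The coupling of Appendix A now has $X_n=\sum_{l<n}\tau_lA_l$. Every proposal has positive acceptance probability, so Birkhoff's theorem gives $\lim X_n/n>0$ almost surely.

Take $\delta$ small. Say that a *crossing* starts at time $0$ if $Z_0\in F_\delta$ and the preceding iteration increased the distance of $i$ from one end, from a value in $(\bar\tau|v_i|,2\bar\tau|v_i|]$ to a value above $2\bar\tau|v_i|$. Given the reduced chain and $v_i$, this confines $y_{i,-1}$ to an interval of length $|v_i|\tau_{-1}A_{-1}$. A crossing thus starts with probability of order $\delta^2$. It finishes at time $\varsigma_i\ge c/\delta$, and distinct crossings occupy disjoint sets of times.

Let $\mu'$ be the stationary law of the reduced chain. For constants $b,a>0$, we discard three kinds of crossing.

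- Those with $\varsigma_i>b/\delta$ have probability at most $C\delta^2P(X_{\lfloor b/\delta\rfloor}\le w_i/\delta)$.
- Those with $\chi(Z_0')<a$ have probability at most $C\delta^2\mu'(\chi<a)$.
- Those with $\varsigma_i\le b/\delta$ and $\chi(Z'_{\varsigma_i})<a$ have probability at most $Cb\delta^2\mu'(\chi<a)$.

For the last bound, $\varsigma_i=n$ forces $w_i/|v_i|\in[X_n+2\bar\tau,X_n+4\bar\tau]$. This confines $v_i$ to a set of measure $C\delta^2$, while $y_{i,-1}$ is confined to one of measure $C\delta$. Summing over $n\le b/\delta$ gives the bound.

Choose $b$ large and then $a$ small. The remaining crossings have probability at least $c\delta^2$, and (8) gives $\omega\ge c$ at both of their endpoints. By stationarity and disjointness,

$$\mathbb E\Big\{(\omega G^2)(Z_0)+(\omega G^2)(Z_{\varsigma_i})+\sum_{l<\varsigma_i}\eta_l^2;\ \text{a crossing starts at }0\Big\}\le2e(\delta).$$

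Square (10) at $n=\varsigma_i$ on the remaining crossings, and use optional stopping for the martingale term. This gives $c\delta^{-2}\cdot\delta^2\le Ce(\delta)$, contradicting (9). ∎

*Proof (part 2).* The Markov state is now $y$ together with the signs of the stuck momenta. Take $H=U\circ\Phi$ and $\vartheta=1$. In the construction of Lemma B.1, let each stuck coordinate advance in its direction by an independent $\operatorname{Unif}(1,2)$ distance. Parametrize a transition by its starting state and all its new positions.

All half-step momenta are then bounded, and all new positions have conditional density at most $1$. The energy bound and (11) therefore hold, and $n_*\le Ch$. The rest of that proof gives (6) with $\omega=e^{-H/4}$, whichever way rejections are treated. Hence $V(\lambda)$ is bounded, and the upper-bound argument of Appendix B gives $\operatorname{Var}(\hat f_n)=O(1/n)$. ∎
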